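# The Slide Loss Support Vector Machine Is Minimax Optimal, and the Ramp Loss One Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhang proposed the Slide loss support vector machine ($\ell_s$-SVM) and argued experimentally that it generalizes better than the ramp loss and $0/1$ loss machines, which lie on the boundary of its parameter range. We prove a precise form of this claim. Every global minimizer of the $\ell_s$-SVM attains the minimax rate for agnostic large margin classification, at every noise level and with no logarithmic factor. Every local minimizer satisfies a risk bound that is also free of logarithms. Each boundary case loses one of these properties. The ramp loss SVM misses the minimax rate for every value of the penalty parameter. The $0/1$ loss SVM attains that rate at its global minimizers, but its local minimizers can violate the second bound. The main tool is a bound on the number of local minimizers that depends on neither the sample size nor the dimension.

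## 1. Introduction

A support vector machine [1] selects a hyperplane by balancing its margin against a loss on the training set. Bounded losses limit the influence of outliers [3], [4], [5], but they make the problem nonconvex. This paper asks which of these machines generalize at the best possible rate.

Let $(x_i,y_i)$, $i\in[m]$, be independent samples from a distribution $P$. Here $y_i\in\{\pm1\}$, and $x_i$ lies in the unit ball of a real separable Hilbert space, so kernel machines are included. For $\theta=(w,b)$, write $M_i(\theta)=y_i(\langle w,x_i\rangle+b)$. The $\ell_s$-SVM of Li and Zhang [2] is
$$
\min_\theta\ \tfrac12\|w\|^2+C\sum_{i=1}^m\ell_s(1-M_i(\theta)),\qquad
\ell_s(t)=\begin{cases}0,&t\le\epsilon,\\ \frac{t-\epsilon}{v-\epsilon},&\epsilon<t\le v,\\ 1,&t>v.\end{cases}
$$
We allow $0\le\epsilon\le v\le1$ with $\epsilon<1$. Dividing $\theta$ by $1-\epsilon$ and $C$ by $(1-\epsilon)^2$ changes no prediction and gives the problem
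$$
\min_\theta\ F(\theta):=\tfrac12\|w\|^2+C\Lambda(\theta),\qquad \Lambda(\theta):=\sum_{i=1}^m\varphi(M_i(\theta)). \tag{1}
$$
The loss $\varphi$ depends only on $a:=(1-v)/(1-\epsilon)$. There are three cases:

- the **ramp loss** ($v=1$, $a=0$): $\varphi(t)=\min\{1,(1-t)_+\}$;
- the **Slide loss** ($\epsilon<v<1$, $0<a<1$): $\varphi(t)=\min\{1,(1-t)_+/(1-a)\}$;
- the **hard margin $0/1$ loss** ($\epsilon=v$, $a=1$): $\varphi(t)=\mathbf 1\{t<1\}$.

Let $M(\theta)$ be the margin of a fresh sample, and put $R(\theta)=P(M(\theta)\le0)$ and $L(\theta)=\mathbb E\varphi(M(\theta))$. Let $\mathcal P(\tau,D)$ consist of the distributions for which some $\theta^*$ has $\|w^*\|^2\le D$ and $P(M(\theta^*)<1)\le\tau$. We call a learner *minimax optimal* if, on $\mathcal P(\tau,D)$, its risk is with probability $1-\delta$ at most
$$
\tau+O\Big(\sqrt{\tau\Delta/m}+\Delta/m\Big),\qquad \Delta:=D+\ln(e/\delta). \tag{2}
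$$
In the usual nontrivial parameter range, no learner improves the order of the excess term. This is the classical lower bound for a shattered set ([6, Ch. 14], see also [7]), applied to $\lfloor D\rfloor$ orthonormal vectors.

Uniform convergence cannot give (2). The bound of Larsen and Schalburg [8] for all large margin halfspaces has a factor $\ln(1/\tau)$ under the square root and a factor $\ln(m/D)$ in the last term, and both are necessary [9]. For VC classes, Hanneke, Larsen and Zhivotovskiy [10] showed that empirical risk minimization does lose a logarithm. The optimal learner of Mathiasen, Qian and Zhivotovskiy [7] is an improper aggregate of one-inclusion rules. The closest result is that of Hanneke and Kontorovich [11], who obtain the optimal bound for the convex hard margin SVM without intercept, on separable data.

Our contributions are as follows.

- **Global minimizers.** Problem (1) is minimax optimal if and only if $v<1$. For $a>0$, every global minimizer satisfies
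$$R(\hat\theta)\le(1+cC)L(\theta^*)+c\,\frac{\|w^*\|^2+\ln(e/\delta)}{Cm}$$
with $c=c(a)$ (Theorem 11). For the ramp loss and any $C$, the risk can be $1.1\tau$ where $(1+o(1))\tau$ is attainable (Theorem 13).
- **Local minimizers.** For the Slide loss, all local minimizers satisfy $mR(\theta)\le c(\Lambda(\theta)+\|w\|^2+\ln(e/\delta))$ (Theorem 7). By [2], this covers all proximal stationary points and the limit of any convergent run of $\ell_s$-ADMM. The bound fails for the $0/1$ loss (Theorem 14).

Thus both guarantees hold exactly when $\epsilon<v<1$.

Two ingredients appear in [11]: multipliers control the variance of a family of solutions, and a count of solutions on a pooled sample gives a risk bound. Dimension dependent counts are used similarly in scenario optimization [12]. We add a Gaussian weighting that counts the local minimizers of a nonconvex objective. We also show that global optimality turns one-sided approximations of the loss into two-sided ones, which permits chaining with local entropy in the spirit of [13].

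Section 2 counts local minimizers, and Section 3 bounds their risk. Section 4 proves minimax optimality. Section 5 gives the two counterexamples.

## 2. Theoretical analysis for local minimizers

In Sections 2–4 we assume $0<a\le1$ and $0<C\le1$. For a finite index set $U$, let $F_U$ and $\Lambda_U$ be given by (1) with the sum taken over $U$. Put $O(\theta)=\{i\in U:\varphi(M_i(\theta))=1\}$. Primes refer to a second point $\theta'$.

**Proposition 1.** Every local minimizer $\theta$ of $F_U$ has multipliers $\alpha_i\ge0$ with $w=\sum\alpha_iy_ix_i$ and $\sum\alpha_iy_i=0$. They vanish if $i\in O(\theta)$ or $M_i>1$. If $a<1$, then $\alpha_i\le C/(1-a)$, with equality when $a<M_i<1$. Moreover, $\sum\alpha_i\le\|w\|^2/a$, and any two local minimizers satisfy
$$
\|w-w'\|^2\le\sum_{i\in O(\theta')}\alpha_i(M_i-M_i')+\sum_{i\in O(\theta)}\alpha_i'(M_i'-M_i). \tag{3}
$$

*Proof.* If $a<1$, replace $\varphi(t)$ by $1$ on $O(\theta)$ and by $(1-t)_+/(1-a)$ elsewhere. The resulting convex function majorizes $F_U$ and equals it at $\theta$, so $\theta$ minimizes it. If $a=1$, then in the same way $\theta$ minimizes $\frac12\|w\|^2$ subject to $M_i\ge1$ for $i\notin O(\theta)$. The optimality conditions of these convex problems give the multipliers.

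It follows that $\|w\|^2=\sum\alpha_iM_i\ge a\sum\alpha_i$ and
$$\|w-w'\|^2=\sum_i(\alpha_i-\alpha_i')(M_i-M_i').$$
Outside $O(\theta)\cup O(\theta')$, the inequality $M_i>M_i'$ implies $\alpha_i\le\alpha_i'$. These terms are therefore nonpositive, which proves (3). ∎

If $w\ne0$, some $M_i$ lies in $[a,1]$, so $|b|\le1+\|w\|$. If $w=0$ and $|b|>1$, replacing $b$ by its sign preserves losses, predictions and minimality. We therefore assume $|b|\le1+\|w\|$ for all minimizers in Sections 3 and 4.

The next lemma is used both for counting and for approximation. Part (iii) is analogous to the I-MMSE formula [14].

**Lemma 2.** Let $(w_j)_{j\in\mathcal J}$ be a finite nonempty family with $\|w_j\|^2\le D$. For $\lambda>0$, let $z_\lambda$ maximize $Z_\lambda(z)=\sum_je^{-\lambda\|w_j-z\|^2}$, and put $\mu_\lambda(j)=e^{-\lambda\|w_j-z_\lambda\|^2}/Z_\lambda(z_\lambda)$. Then $z_\lambda$ is the mean of $w_j$ under $\mu_\lambda$, and the following hold.

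1. $\mu_\lambda(\langle w_j-z_\lambda,x\rangle\ge t)\le e^{-\lambda t^2}$ for $\|x\|\le1$ and $t\ge0$.
2. $|\mathcal A|\ge\mu_\lambda(\mathcal A)e^{-\lambda D}|\mathcal J|$ for $\mathcal A\subseteq\mathcal J$.
3. If the $w_j$ are distinct, then $\ln|\mathcal J|=\int_0^\infty V(\lambda)\,d\lambda$, where $V(\lambda)=\mathbb E_{\mu_\lambda}\|w_j-z_\lambda\|^2\le D$.

We refer to these statements as (i), (ii) and (iii).

*Proof.* Projection onto the convex hull of the family does not decrease $Z_\lambda$, so a maximizer exists. The gradient vanishes there, so $z_\lambda$ is the mean.

The inequality $Z_\lambda(z_\lambda+tx)\le Z_\lambda(z_\lambda)$ gives $\mathbb Ee^{2\lambda t\langle w_j-z_\lambda,x\rangle}\le e^{\lambda t^2}$, and Markov's inequality yields (i). For (ii), use $|\mathcal A|\ge\mu_\lambda(\mathcal A)Z_\lambda(z_\lambda)\ge\mu_\lambda(\mathcal A)Z_\lambda(0)$.

The function $\lambda\mapsto\max_z\ln Z_\lambda(z)$ is convex and has $-V(\lambda)$ as a subgradient. It tends to $\ln|\mathcal J|$ as $\lambda\to0$. For distinct $w_j$, it tends to $0$ as $\lambda\to\infty$. This proves (iii). ∎

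We will integrate with the identity
$$
\int_0^\infty\min\{x,ye^{-\beta\lambda}\}\,d\lambda=\frac x\beta\Big(1+\ln\frac yx\Big),\qquad y\ge x>0. \tag{4}
$$
Let $D\ge1$, $k>0$, and let $I$ be an interval. A *$(D,k,I)$-family* is a set of local minimizers of $F_U$ with distinct $w$, each satisfying $\|w\|^2\le D$, $\Lambda_U(\theta)\le k$ and $b\in I$. Such a family is finite, since $O(\theta)$ determines $w$ by (3).

**Theorem 3.** Let $a<1$, $0<\rho\le1$ and $|I|\le\rho/2$. Suppose that each member of a $(D,k,I)$-family $\mathcal W$ has at most $n$ indices with $|M_i-a|<\rho$. Then
$$|\mathcal W|\le2^n(e+k/D)^{cD},\qquad c=c(a,\rho).$$

*Proof.* Give each index an independent fair bit. Keep $\theta$ if the bit equals $\mathbf 1\{i\in O(\theta)\}$ at every index with $|M_i(\theta)-a|<\rho$. Some outcome keeps a subfamily $\mathcal W'$ of size at least $2^{-n}|\mathcal W|$.

Let $\theta,\theta'\in\mathcal W'$ and $i\in O(\theta')\setminus O(\theta)$. Then $M_i'\le a<M_i$, and the two margins cannot both be within distance less than $\rho$ of $a$. Hence $M_i-M_i'\ge\rho$.

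Apply Lemma 2 to $\mathcal W'$, and draw $\theta,\theta'$ independently from $\mu_\lambda$. By (3),
$$
V(\lambda)=\tfrac12\mathbb E\|w-w'\|^2\le\mathbb E\sum_{i\in O(\theta')}\alpha_i(M_i-M_i'). \tag{5}
$$
Put $X_i=y_i\langle w-z_\lambda,x_i\rangle$ and $\psi(x)=4x\mathbf 1\{x\ge\rho/4\}$. Since $|b-b'|\le\rho/2$, each nonzero term of (5) has $X_i-X_i'\ge\rho/2$ and
$$M_i-M_i'\le2(X_i-X_i')\le\psi(X_i)+\psi(-X_i').$$
Lemma 2(i) gives $\mathbb E\psi(\pm X_i)\le6e^{-\lambda\rho^2/16}$ for $\lambda\ge1$.

For the terms containing $\psi(X_i)$, use $\alpha_i\le1/(1-a)$ and $|O(\theta')|\le k$. For the others, use $\sum\alpha_i\le D/a$. Independence then gives
$$
V(\lambda)\le6\Big(\frac k{1-a}+\frac Da\Big)e^{-\lambda\rho^2/16},\qquad\lambda\ge1. \tag{6}
$$
Since also $V\le D$, Lemma 2(iii) and (4) yield $\ln|\mathcal W'|\le cD\ln(e+k/D)$. ∎

For the $0/1$ loss the multipliers have no such cap, and we need an extra hypothesis.

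**Theorem 4.** Let $a=1$ and $0<\kappa<1$. There are $\rho,c>0$, depending only on $\kappa$, with the following property. Suppose that $|I|\le\rho C/(12D)$ and that each member of a $(D,k,I)$-family $\mathcal W$ satisfies
$$
|\{i:1-t\le M_i<1\}|\le3tD/C\qquad(0<t\le1/2). \tag{7}
$$
Then $|\mathcal W|\le2^{\kappa D/C}(e+k/D)^{cD}$.

*Proof.* We use a coloring argument familiar from set-pair inequalities [15]. Suppose that each $\theta$ has disjoint index sets $X(\theta),Y(\theta)$ of sizes at most $x,y$. Color each index independently with probability $x/(x+y)$. Keep $\theta$ if all of $X(\theta)$ and none of $Y(\theta)$ is colored. Some outcome keeps a proportion at least $\exp(-x[1+\ln(1+y/x)])$, and $X(\theta)\cap Y(\theta')=\emptyset$ for all kept pairs.

Put $t_s=2^{-s}$ and $\rho=t_{s_0}$, with $s_0\ge1$ chosen below. Partition $O(\theta)$ into
$$O_*=\{i:M_i<1-\rho\},\qquad O_s=\{i:1-t_s\le M_i<1-t_s/2\}\quad(s\ge s_0).$$
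Then $|O_s|\le n_s:=3t_sD/C$. Only the finitely many $s$ with $n_s\ge1$ matter, and for these $|I|\le t_s/4$.

Apply the coloring first with $X=\{i:\alpha_i>1\}$, $Y=O_*$ and $(x,y)=(D,k)$. Then apply it for each $s$ with $X=O_s$, $Y=\{i:\alpha_i>t_s\}$ and $(x,y)=(n_s,D/t_s)$. Since $D/(t_sn_s)\le4^s$, the logarithm of the size of the family falls by at most
$$D[1+\ln(1+k/D)]+3\sum_ssn_s.$$

Consider (5) on the remaining family. On $O_*(\theta')$ we have $\alpha_i\le1$. As in (6), these indices contribute at most $6(k+D)e^{-\lambda\rho^2/16}$ for $\lambda\ge1$.

A nonzero term with $i\in O_s(\theta')$ has $\alpha_i\le t_s$, $M_i-M_i'\le t_s$ and $\max\{X_i,-X_i'\}\ge t_s/8$. These indices therefore contribute at most
$$\min\big\{t_s^2n_s,\ t_s(t_sn_s+D)e^{-\lambda t_s^2/64}\big\}.$$
By (4), the integral of this expression is at most $192sn_s$. Lemma 2(iii) now gives
$$\ln|\mathcal W|\le c(\rho)D\ln(e+k/D)+585\frac DC\sum_{s\ge s_0}s2^{-s}.$$
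Choose $s_0$ so that $585\sum_{s\ge s_0}s2^{-s}\le\kappa\ln2$. ∎

## 3. Risk bounds for local minimizers

Fix a pooled sample of $2m$ points. Let the training set $S$ be a uniformly random $m$-subset of $[2m]$, and write $\Pr$ for its law. A *test error* of $\theta$ is an index $i\in S^c$ with $M_i(\theta)\le0$. The following symmetrization is standard.

**Lemma 5.** Let a set $\Theta_S$ and thresholds $H_S(\theta)$ depend only on the training points. Suppose that, for every pooled sample,
$$\Pr\big(\text{some }\theta\in\Theta_S\text{ has more than }H_S(\theta)\text{ test errors}\big)\le\delta/2.$$
Then, with probability at least $1-\delta$ over an i.i.d. training set, every $\theta\in\Theta_S$ has $mR(\theta)\le H_S(\theta)+1$.

*Proof.* On $m$ fresh points, a fixed $\theta$ makes at least $\lfloor mR(\theta)\rfloor$ errors with probability at least $1/2$ [16]. Apply this to a $\theta$ that violates the conclusion, and use exchangeability. ∎

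The events to which we apply this lemma are projections of Borel sets, so they are measurable after completion. The next lemma converts the counts of Section 2 into a bound on test errors.

**Lemma 6.** Let $0<\kappa\le1/20$. Put $\rho=a(1-a)\kappa$ if $a<1$, and take $\rho$ from Theorem 4 if $a=1$. Let $K\subseteq[2m]$. Let $I$ have length at most $a/8$ and satisfy the length condition of Theorem 3 or 4, respectively.

Let $\mathcal F$ be a family of training sets with $\Pr(\mathcal F)\ge e^{-h}$. Suppose that each $S\in\mathcal F$ has a local minimizer $\theta_S$ of $F_S$ with $\|w_S\|^2\le D$, $\Lambda_S(\theta_S)\le k$ and $b_S\in I$, such that:

- (a) at most $r$ indices of $S\setminus K$ have $M_i\le a/4$;
- (b) at least $p$ test errors lie outside $K$, where $p$ is an integer;
- (c) if $a<1$, at most $n$ indices of $S$ have $|M_i-a|<\rho$; if $a=1$, then $\theta_S$ is a global minimizer and $n=\kappa D/C$.

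Then, with $c=c(a,\kappa)$,
$$
p\le(1+6\kappa)n+2r\ln(e/\kappa)+2h+cD\ln(e+k/D). \tag{8}
$$

*Proof.* For each $S\in\mathcal F$, choose $p$ test errors outside $K$. For each subset $T$ of them, form $U=S\cup T$. There are $2^p|\mathcal F|$ pairs $(S,T)$ and at most $(p+1)\binom{2m}m$ possible sets $U$. We bound the number of pairs that give a fixed $U$.

The losses on $T$ equal $1$ near $\theta_S$. Hence $\theta_S$ is a local minimizer of $F_U$ with $\Lambda_U\le k+p$. If $a<1$, no index of $T$ has $|M_i-a|<\rho$. If $a=1$, comparing $\theta_S$ with $\theta_S/(1-t)$ in $F_S$ gives (7), because $(1-t)^{-2}-1\le6t$ and $T$ contributes nothing to (7). By Theorem 3 or 4, the vector $w_S$ takes at most $2^n(e+(k+p)/D)^{cD}$ values.

Fix $b_0\in I$. Then $U$ and $w_S$ determine the set
$$Y=\{i\in U\setminus K:M_i(w_S,b_0)\le a/8\}.$$
We have $T\subseteq Y$, and $|Y\setminus T|\le r$ by (a). So $|Y|\le p+r$, and there are at most $\kappa^{-r}(1+\kappa)^{p+r}$ choices of $T$. Taking logarithms,
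$$p\ln2\le h+\ln(p+1)+n\ln2+cD\ln\Big(e+\frac{k+p}D\Big)+\kappa p+r\ln(e/\kappa).$$
Now $\ln(p+1)\le\kappa p+\ln(1/\kappa)$ and $cD\ln(1+p/D)\le\kappa p+c'D$. Move $3\kappa p$ to the left and divide by $\ln2-3\kappa>1/2$ to obtain (8). ∎

**Theorem 7.** Let $0<a<1$ and $0<C\le1$. There is $c=c(a)$ such that, for every $P$, with probability at least $1-\delta$, every local minimizer of (1) satisfies
$$R(\theta)\le c\,\frac{\Lambda(\theta)+\|w\|^2+\ln(e/\delta)}m.$$

*Proof.* For an integer $l\ge1$, let $\mathcal F_l$ consist of the $S$ that have a local minimizer with $\Lambda_S+\|w\|^2\le l$ and at least $Al$ test errors. Suppose that $\Pr(\mathcal F_l)\ge e^{-l}$.

Take $\kappa=1/20$. Since $|b|\le1+\sqrt l$, a subfamily of probability at least $e^{-cl}$ has its intercepts in one interval allowed by Lemma 6. Every index with $|M_i-a|<\rho$ has loss at least $1/2$. So the lemma applies with $K=\emptyset$, $D=k=r=l$ and $n=2l$, and gives $Al\le c'l$.

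For large $A=A(a)$ we conclude that $\Pr(\mathcal F_l)<e^{-l}$. The sum over $l\ge\ln(4/\delta)$ is at most $\delta/2$. Apply Lemma 5 with $H_S(\theta)=A\lceil\Lambda_S(\theta)+\|w\|^2+\ln(4/\delta)\rceil$. ∎

## 4. Minimax optimality of global minimizers

To reach (2), the constant in front of the training objective must be $1+O(C)$. We approximate the minimizers by a short sequence of fixed classifiers. Lemma 6 is then needed only for the errors that the last of these classifiers misses.

### A. One-sided approximation

For $g\in[-1,1]^{2m}$ and an index set $B$, write $g(B)=\sum_{i\in B}g_i$.

**Lemma 8.** For fixed $g$ and $h>0$, with probability at least $1-4e^{-h}$,
$$
\|g\|_1\le4|g|(S)+10h,\qquad|g(S^c)-g(S)|\le4\sqrt{h\,|g|(S)}+10h. \tag{9}
$$

*Proof.* Bernstein's inequality holds for sampling without replacement [17]. It gives $|g(S^c)-g(S)|\le2\sqrt{h\|g\|_1}+3h$, except with probability $2e^{-h}$. The same bound for $|g|$ gives $\|g\|_1\le2|g|(S)+\frac12\|g\|_1+5h$, which is the first claim. Substitution gives the second. ∎

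**Lemma 9.** Let $0<\kappa\le1/20$, $0<\eta\le1/2$ and $D\ge1$. Consider a finite indexed family of points $\theta$ with $\|w\|^2\le D$ and with intercepts in an interval of length $a\kappa/4$. There is a point $\tilde\theta$ with $\|\tilde w\|^2\le(1+\kappa)^2D$ and the following property. Write $\tilde M_i=M_i(\tilde\theta)$ and $\tilde f_i=\varphi(\tilde M_i)$. For a proportion at least $\eta^{cD}$ of the family, where $c=c(a,\kappa)$, there is a set $B(\theta)$ with $\tilde f(B(\theta))\le\eta\|\tilde f\|_1$, outside which
$$
\tilde f_i\le\varphi(M_i),\qquad M_i\le\tfrac a4\Rightarrow\tilde M_i\le\tfrac a2,\qquad M_i\ge\tfrac{3a}4\Rightarrow\tilde M_i>\tfrac a2. \tag{10}
$$

*Proof.* Apply Lemma 2 with $\lambda=16(a\kappa)^{-2}\ln(4/\eta)$, and take $b_0$ in the interval. Put
$$\tilde\theta=(1+\kappa)(z_\lambda,b_0),\qquad B(\theta)=\{i:|M_i(\theta)-M_i(z_\lambda,b_0)|>a\kappa/2\}.$$
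By Lemma 2(i), each index belongs to $B(\theta)$ with probability at most $\eta/2$. Markov's inequality gives $\tilde f(B(\theta))\le\eta\|\tilde f\|_1$ with probability at least $1/2$. Lemma 2(ii) then gives the stated proportion.

Let $i\notin B(\theta)$. If $M_i<a$, then $\varphi(M_i)=1$. Otherwise $\tilde M_i\ge(1+\kappa)(M_i-a\kappa/2)\ge M_i$. This proves the first part of (10). The other two parts follow from $\kappa\le1/20$. ∎

### B. The oracle inequality

**Proposition 10.** There is $A=A(a)$ such that the following holds for every pooled sample and all integers $l,d\ge1$. Let $\mathcal F$ consist of the $S$ that have a global minimizer $\theta_S$ with
$$F_S(\theta_S)\le l/C,\qquad d-1\le\|w_S\|^2<d,$$
and with more than $(F_S(\theta_S)+Al)/C$ test errors. Then $\Pr(\mathcal F)<e^{-l-d}$.

*Proof.* Suppose that $\Pr(\mathcal F)\ge e^{-l-d}$. Choose $\kappa=\kappa(a)\le1/20$ so that
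$$
24\kappa/a^2+2\kappa+4\kappa\ln(e/\kappa)\le1/4. \tag{11}
$$
Below, $c$ denotes constants that depend only on $a$. Put
$$k=\frac l{C^2},\qquad J=1+\lceil\log_2(1/C)\rceil,\qquad\Xi=\frac{l+l^{1/4}d^{3/4}}C.$$
Then $\Lambda_S(\theta_S)\le k$ and $d\le3l/C$. Consequently
$$
\sqrt{ld}/C\le\Xi,\qquad dC^{-3/4}\le2\Xi,\qquad(J+1)^3\le cC^{-1/4},\qquad C/4\le2^{-J}\le C. \tag{12}
$$

*Step 1: nested families.* Put $h_j=l+c_1d(j+1)^2$, with $c_1=c_1(a)$ large. Since $|b_S|\le1+\sqrt d$, some $\mathcal F_0\subseteq\mathcal F$ of probability at least $e^{-h_0}$ has its intercepts in an interval of length $a\kappa/4$.

For $j=1,\dots,J$, apply Lemma 9 to $(\theta_S)_{S\in\mathcal F_{j-1}}$ with $D=d$ and $\eta_j=2^{-j-2}$. We obtain a point $\tilde\theta_j$, its loss vector $f^j$, and a subfamily whose members have exceptional sets $B_j=B_j(\theta_S)$. Put $f^0=0$. At the last step also define
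$$K=\{i:M_i(\tilde\theta_J)\le a/2\},\qquad g=f^J-\mathbf 1_K\ge0.$$

For large $c_1$, the subfamily at step $j$ has probability at least $e^{-h_{j-1}}\eta_j^{cd}\ge13e^{-h_j}$. Remove from it every $S$ for which (9), with $h=h_j$, fails for $f^j$, for $f^j-f^{j-1}$, or, when $j=J$, for $g$. These vectors do not depend on $S$. By Lemma 8, the remaining family $\mathcal F_j$ has probability at least $e^{-h_j}$.

In Steps 2–4, fix $S\in\mathcal F_J$, and let $f$ be the loss vector of $\theta_S$.

*Step 2: optimality makes the approximation two-sided.* By (10), $f^j(S)\le k+\eta_j\|f^j\|_1$. Since $\eta_j\le1/8$ and $h_j\le ck$, inequality (9) gives $\|f^j\|_1\le8k+20h_j\le ck$. Therefore
$$
(f^j-f)_+(S)\le f^j(B_j)\le c2^{-j}k. \tag{13}
$$
Comparing the global minimizer $\theta_S$ with $\tilde\theta_j$ gives
$$f(S)-f^j(S)\le\frac{(1+\kappa)^2d-(d-1)}{2C}\le\frac{2\kappa d+1}C.$$
Also $1/C\le4\cdot2^{-j}k$. Combining these bounds,
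$$
|f-f^j|(S)\le2\kappa d/C+c2^{-j}k,\qquad0\le j\le J. \tag{14}
$$
The case $j=0$ follows from $f(S)\le k$.

*Step 3: chaining.* Apply (9) and (14) to the increments $f^j-f^{j-1}$. With (12), we obtain
$$
\begin{aligned}
f^J(S^c)-f^J(S)&\le\sum_{j=1}^J\Big(4\sqrt{h_j(4\kappa d/C+c2^{-j}k)}+10h_j\Big)\\
&\le c\Big(\sqrt{k(l+d)}+J\sqrt{dh_J/C}+Jh_J\Big)\le c\,\Xi.
\end{aligned}
$$
Together with (13), this gives
$$
f^J(S^c)\le f(S)+c\,\Xi. \tag{15}
$$

*Step 4: the test points in $K$.* If $a<1$, let $n_S$ count the $i\in S$ with $|M_i(\theta_S)-a|<a(1-a)\kappa$. If $a=1$, put $n_S=\kappa d/C$. We claim that
$$
n_S\le\frac{3d}{a^2C},\qquad g(S)\ge(1-\kappa)n_S-\frac{2\kappa d+cl}C. \tag{16}
$$
Both statements are immediate for $a=1$.

For $a<1$, the counted points have loss at least $1-\kappa$ and margin at least $3a/4$. Multiplying $\theta_S$ by $2/a$ removes their loss and increases no other loss. Global optimality gives $C(1-\kappa)n_S\le2d/a^2$, which implies the first bound. By (10), a counted point outside $B_J$ is outside $K$, so $g_i=f^J_i$ there. The second bound now follows from (13) and (14).

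By (9), $g(S^c)\ge(1-\kappa)g(S)-ch_J$. Subtracting this from (15), we obtain
$$
|K\cap S^c|\le f(S)-(1-2\kappa)n_S+2\kappa d/C+c\,\Xi. \tag{17}
$$
The negative term comes from correctly classified points that are charged almost the full loss. It will pay for the factor $2^n$ in Theorem 3.

*Step 5: the test errors outside $K$.* An index $i\in S\setminus K$ with $M_i(\theta_S)\le a/4$ has $f_i=1$, and it lies in $B_J$ by (10). The number of such indices is at most
$$f^J(B_J)+|f-f^J|(S)\le r:=(2\kappa d+cl)/C.$$

Divide $\mathcal F_J$ according to the value $n$ of $n_S$, and according to intercept intervals short enough for Lemma 6. There are at most $c(d/C)^2$ classes, so one class has probability at least $e^{-h}$ with $h\le c\,\Xi$. In this class, choose $S$ with the smallest number $p$ of test errors outside $K$. Note that
$$d\ln(e+k/d)\le d\ln(1/C)+ed+l/C\le c\,\Xi.$$
Lemma 6 therefore gives
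$$p\le(1+6\kappa)n+4\kappa\ln(e/\kappa)\,d/C+c\,\Xi.$$

Add (17), and use (16) and (11). The number of test errors of this $\theta_S$ is at most $f(S)+d/(4C)+c\,\Xi$. Young's inequality gives $c\,\Xi\le d/(4C)+c'l/C$. So the number of test errors is at most
$$f(S)+\frac d{2C}+\frac{c'l}C\le\frac{F_S(\theta_S)+(c'+1)l}C.$$
For $A=c'+1$, this contradicts $S\in\mathcal F$. ∎

**Theorem 11.** Let $0<a\le1$ and $0<C\le1$. There is $c=c(a)$ such that, for every $P$ and every fixed $\theta^*$, with probability at least $1-\delta$, every global minimizer $\hat\theta$ of (1) satisfies
$$
R(\hat\theta)\le(1+cC)L(\theta^*)+c\,\frac{\|w^*\|^2+\ln(e/\delta)}{Cm}. \tag{18}
$$
In particular, with $C=\min\{1,\sqrt{\Delta/(\tau m)}\}$, the Slide loss SVM and the $0/1$ loss SVM attain (2) on $\mathcal P(\tau,D)$.

*Proof.* The sum of $e^{-l-d}$ over integers $l\ge\ln(4/\delta)$ and $d\ge1$ is at most $\delta/4$. Use Proposition 10 with $l=\lceil CF(\hat\theta)+\ln(4/\delta)\rceil$ and $d=\lfloor\|\hat w\|^2\rfloor+1$, and then Lemma 5. With probability at least $1-\delta/2$, every global minimizer satisfies
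$$mR(\hat\theta)\le(1+AC)\frac{F(\hat\theta)}C+\frac{A(\ln(4/\delta)+1)}C+1.$$

Since $0\le\varphi\le1$ and $C\le1$, we have $\mathbb Ee^{C\Lambda(\theta^*)}\le\exp((C+C^2)mL(\theta^*))$. Hence, with probability at least $1-\delta/2$,
$$\frac{F(\hat\theta)}C\le\frac{F(\theta^*)}C\le(1+C)mL(\theta^*)+\frac{\frac12\|w^*\|^2+\ln(2/\delta)}C.$$
These two bounds give (18). The last assertion follows from $L(\theta^*)\le P(M(\theta^*)<1)$. ∎

## 5. Comparison with the ramp loss and the $0/1$ loss

Both counterexamples give the machine many nearly equivalent solutions. Each solution misclassifies its own rare point, and one of these points is missing from the sample. Asymptotic notation refers to $N\to\infty$, and $m$ is any sufficiently large integer, depending on $N$.

**Lemma 12.** Let $n\le\min\{N,r\}$ and $r+N^{3/5}\le\nu\le2N$. Let $t,\mu>0$ satisfy $\binom rn\ge N^{12t+1}e^{1.1\mu}$. There is a family $\mathcal B$ of $n$-subsets of $[N^3]$, with $|B\setminus B'|\ge t$ for distinct members, that has the following property.

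Suppose that $P$ has $N^3$ equally likely *pool atoms* of total mass $\nu/m$, and a further atom of mass $\mu/m$ for each $B\in\mathcal B$. Then, with probability $1-o(1)$, no pool atom is sampled twice, and the set $\Omega$ of sampled pool indices contains some $B_0\in\mathcal B$ whose atom is not sampled.

*Proof.* Call $B'$ a neighbor of $B$ if $|B\setminus B'|<t$. Each $n$-set has the same number $W\le2N^{4t}$ of neighbors, itself included. Give the $n$-sets independent uniform labels, and keep those whose label is the smallest among their neighbors. Distinct kept sets are not neighbors.

Inside a fixed $r$-set, a greedy choice gives at least $\binom rn/W^2$ subsets with disjoint neighborhoods. These are kept independently, each with probability $1/W$. By Chebyshev's inequality and averaging, there is a labeling for which a fraction $1-o(1)$ of the $r$-sets contain at least $Ne^{1.1\mu}/16$ kept sets. Let $\mathcal B$ be the kept family.

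With probability $1-o(1)$, there are at least $r$ pool draws and they are distinct. The first $r$ then form a uniform $r$-set. Given the pool draws, each further atom is missed with probability at least $(1-\mu/(m-\nu))^m\ge e^{-1.1\mu}$. These events are pairwise negatively correlated, so Chebyshev's inequality completes the proof. ∎

**Theorem 13.** Let $a=0$. Let $N$ be a large even integer, $m\ge m_0(N)$, $\tau=1.3N/m$ and $D=N^{3/4}$. For every $C>0$ there is $P\in\mathcal P(\tau,D)$ such that, with probability at least $1/2$, every global minimizer of (1) has $R(\hat\theta)\ge1.1\tau$.

For these parameters and fixed $\delta$, the bound (2) equals $(1+O(N^{-1/8}))\tau$.

*Proof.* Write $G=F/C$.

*Case I: $C\le N^{-1/3}$.* On the real line, give mass $2\tau$ to $(2/\sqrt D,+1)$ and the remaining mass to $(0,-1)$. The classifier $(\sqrt D,-1)$ has margin $1$ on both points, so $P\in\mathcal P(\tau,D)$.

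With probability $1-o(1)$ we have $G(0,-1)\le3N$. For large $m$, this forces $\hat b\le-1/2$. Classifying the positive point correctly would then require $G\ge D/(32C)>3N$. Hence $R(\hat\theta)\ge2\tau$.

*Case II: $C>N^{-1/3}$.* Put $n=N/2$, $s=N^{-2/5}$, $t=N^{19/20}$ and $E=N^{8/15}$. Then
$$\sqrt N\le E=o(st),\qquad E/N=o(s).$$
Take $\mathcal B$ from Lemma 12 with $r=\lceil0.98N\rceil$, $\nu=N$ and $\mu=N/2$. Its hypothesis holds because $\binom rn\ge e^{0.6N}$. Put $\omega(A)=\max_{B\in\mathcal B}|A\cap B|$.

Write $w=(p,\sqrt{0.55NC}\,q,\sqrt{2CN^{1/3}}\,u)$, with $p,q\in\mathbb R$ and $u\in\mathbb R^{N^3}$. Then
$$G=\frac{p^2}{2C}+0.275Nq^2+N^{1/3}\|u\|^2+\Lambda.$$
We describe an atom by its label $y$ and the linear form $\xi=y\langle w,x\rangle$, so that its margin is $\xi+yb$. Put $\xi_0=p/100+q$ and $u(A)=\sum_{j\in A}u_j$.

| Atom | Form | Label | Mass |
|---|---|---|---|
| pool, $j\in[N^3]$ | $u_j-sq/2$ | $+1$ for half of the $j$, otherwise $-1$ | $N/m$ in total |
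| rare, $B\in\mathcal B$ | $\xi_0+(s(n-t)q-u(B))/\sqrt N$ | $+1$ | $N/(2m)$ each |
| switch | $q-p/2$ | $+1$ | $0.8N/m$ |
| heavy, $A\subseteq[N^3]$ of size at most $3N/2$ | $\xi_0+(s\omega(A)q-u(A))/\sqrt N$ and $\xi_0+u(A)/\sqrt N$ | both | equal shares of the rest |

For large $N$, all atoms lie in the unit ball. The classifier $p=200$, $q=0$, $u=0$, $b=1$ has margin at least $1$ except on the switch and the negative pool atoms. Thus $P\in\mathcal P(\tau,D)$.

With probability $1-o(1)$, the following all hold:

- the conclusion of Lemma 12;
- each label occurs between $0.49N$ and $0.51N$ times in $\Omega$;
- the switch occurs at least $0.79N$ times;
- every heavy atom occurs at least $N^2$ times.

Fix such a sample. The classifier $p=b=0$, $q=1$, $u=s\mathbf 1_{B_0}$ has training loss only on the pool. Its objective is
$$G_0=0.275N+|\Omega|-sn/2+E/2\le2N.$$
Let $\theta$ be any point with $G(\theta)\le G_0$. Then $|q|\le3$ and $\|u\|^2\le2N^{2/3}$. Every heavy form, including $\xi_0$, is at least $1+|b|-2/N$.

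The sampled pool atoms with $yb\le0$ have total loss at least $|\Omega|-0.51N-o(N)$. If the switch had loss $1$, we would get $G\ge|\Omega|+0.28N-o(N)>G_0$. So its loss $\ell$ is less than $1$, and $q-p/2+b\ge1-\ell$. Combining this with $\xi_0\ge1+|b|-2/N$ gives
$$
q-1\ge0.96|b|-0.02\ell-2/N. \tag{19}
$$
Hence $q\ge0.9$, $|b|\le3$, $p\le12$ and $\xi_0\le4$. The heavy atoms now imply
$$
-4\sqrt N\le u(A)\le sq\,\omega(A)+4\sqrt N\qquad(|A|\le3N/2). \tag{20}
$$

Let $A=\{j\in\Omega:u_j>sq/2\}$, and choose $B\in\mathcal B$ with $|A\cap B|=\omega(A)$. By (20),
$$\Gamma:=\tfrac12sq(n+|A|)-u(A)\ge\tfrac12sq\,|A\triangle B|-4\sqrt N.$$
The pool loss is at least $|\Omega|-0.51N|b|-sqn/2+\Gamma$. Using $q^2\ge1+2(q-1)$ and then (19), we obtain
$$
\begin{aligned}
G&\ge0.275N+|\Omega|-\tfrac{sn}2+\big(0.55N-\tfrac{sn}2\big)(q-1)+0.79N\ell-0.51N|b|+\Gamma\\
&\ge G_0-E/2+0.01N|b|+\Gamma-2.
\end{aligned}
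$$
It follows that $|b|=O(E/N)=o(s)$, $\Gamma=O(E)$ and $sq|A\triangle B|=O(E)$. Applying (20) again,
$$u(B)=u(A)-u(A\setminus B)+u(B\setminus A)\ge sqn-O(E).$$
The rare atom of $B$ therefore has margin at most $7+(O(E)-sqt)/\sqrt N<0$.

At most $16\|u\|^2/s^2=o(N^3)$ pool atoms have $u_j>s/4$. All the others have margin at most $s/4-0.45s+o(s)<0$. Thus $R(\theta)\ge(1.5-o(1))N/m\ge1.1\tau$. ∎

The last theorem shows what the graded penalty inside the margin contributes: without it, Theorem 7 is false.

**Theorem 14.** Let $a=1$. Let $N$ be a large fifth power, $k=N^{4/5}$ and $m\ge m_0(N)$. There is $P$ such that, with probability at least $1/2$, some $\theta$ is a local minimizer of (1) for every $C>0$ and satisfies
$$\Lambda(\theta)+\|w\|^2\le5k,\qquad R(\theta)\ge\frac{k\ln N}{20m}.$$

*Proof.* Use Lemma 12 with $n=N$, $r=N+k$, $\nu=N+2k$, $t=k/100$ and $\mu=(k\ln N)/20$. Its hypothesis holds because $\binom rn\ge N^{k/5}$.

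Put $\alpha=N^{-1/5}$, and define $\gamma,\beta>0$ by $\alpha N\gamma^2=2-\alpha$ and $\alpha N\gamma\beta=N/t-1+\alpha$. Let $e_0,e_1,\dots$ be orthonormal, and write $\mathbf 1_B=\sum_{j\in B}e_j$. The pool atoms are $(e_j,+1)$. The atom of $B$ is $(\beta e_0-\mathbf 1_B/(\alpha t),+1)$. The remaining mass is placed at the anchor $(-\gamma e_0,-1)$. All atoms lie in the unit ball for large $N$.

With probability $1-o(1)$, the conclusion of Lemma 12 holds, $|\Omega|\le N+3k$, and the anchor is sampled. Take
$$w=\alpha\mathbf 1_{B_0}+\alpha N\gamma e_0,\qquad b=1-\alpha.$$
The margin is $1$ on $B_0$ and on the anchor, $1-\alpha$ on the other pool atoms, and $|B\setminus B_0|/t$ on the atom of $B$. Hence $\Lambda=|\Omega\setminus B_0|\le3k$, $\|w\|^2=2k$ and $R(\theta)\ge\mu/m$.

The multipliers $\alpha$ on $B_0$ and $\alpha N$ on the anchor show that $\theta$ minimizes $\|w\|$ subject to the sampled constraints $M_i\ge1$ that it satisfies. A small perturbation repairs no violated constraint, and any new violation costs $C$. So $\theta$ is a local minimizer. ∎

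## 6. Conclusion

The two strict inequalities in $\epsilon<v<1$ have separate statistical roles. The condition $v<1$ is necessary and sufficient for minimax optimality of the global minimizers. Given $v<1$, the condition $\epsilon<v$ is necessary and sufficient for all local minimizers to satisfy the bound of Theorem 7. The two parameters act only through the ratio $(1-v)/(1-\epsilon)$ and a rescaling of $C$.

These results are statistical. They do not show that $\ell_s$-ADMM converges or that a global minimizer can be found efficiently, and the constants depend on $a$. The counterexamples use sample sizes that grow faster than any power of $N$, which is consistent with the logarithmic gaps in [8]. Theorem 13 allows $C$ to depend on $m$, $\tau$, $D$ and $\delta$, but not on the sample. Whether a data dependent choice of $C$ can repair the ramp loss remains open.
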